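# The Pareto Frontier of Fair Data Representations with Unaltered Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair data representations are often handed to learners whom the data holder does not control. If such a learner trains on the true labels, the outcome is a conditional expectation. We study the Pareto frontier between the $L^2$ loss and the Wasserstein disparity of this outcome, and show that it lies strictly above the post-processing frontier at every intermediate disparity level. We then prove three sharp results. (1) Hiding each record in a random crowd of matched records achieves the exact worst-case frontier. (2) When the regression function depends only on the sensitive variable, the optimal squared loss is linear in the disparity if and only if the group means have an infinitely divisible law. (3) When the regression function is scalar and has a density in each group, the two frontiers are tangent at statistical parity, while at the other end their ratio tends to an explicit limit, which is exponentially large for well-separated Gaussian groups. Without densities, we give a necessary and sufficient condition for tangency, and show that a discrete barycenter halves the slope at parity.

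## 1 Introduction

An organization that shares data often has no say in the models that will be built from it. This is the main reason to enforce fairness in the data itself. Since exact statistical parity can be expensive, the practical question is how much accuracy can be kept when a limited disparity is tolerated.

For post-processing of scalar predictions under squared loss, the answer is known. The best prediction that is independent of the sensitive variable is given by a Wasserstein barycenter [2, 11], and the optimal trade-off follows the geodesics to that barycenter [3, 17]. Xu and Strohmer [17] asked how to obtain this trade-off from a data representation. In their Section 5.4 they identify the obstacle as the passage from the sigma-algebra of the full data to a coarser, fair one. They estimate the trade-off by deforming the features and the labels at the same rate.

This suggests a question: **what trade-off can be achieved by coarsening the sigma-algebra alone?** At exact parity nothing is lost, because the barycenter prediction is itself a conditional expectation of the true label. We show that the intermediate levels have a different frontier, and that good representations for them require different constructions.

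**Remark 1.1 (Why unaltered labels matter).** A lender eventually observes who repaid, and can recalibrate any score against these outcomes. This may undo a partial repair. A score that is already a conditional expectation of the true label is unchanged by recalibration, so its disparity guarantee survives.

### 1.1 Optimization Problems with a Disparity Constraint

Let $X$ be the features, $Z$ the sensitive variable with law $\lambda$, and $Y$ a square-integrable label in $\mathbb R^d$. Put $F=\mathbb E(Y\mid X,Z)$. A *representation* is a random element $\tilde X=T(X,Z,U)$, where the uniform seed $U$ is independent of $(X,Y,Z)$. A *predictor* is a square-integrable representation with values in $\mathbb R^d$.

Write $\|\cdot\|$ for the $L^2$ norm. Every predictor $H$ satisfies $\|Y-H\|^2=\|Y-F\|^2+\|F-H\|^2$, so we call $\|F-H\|^2$ its loss. Its disparity is

$$
\Delta(H)=\Big(\frac12\iint \mathcal W_2^2\big(\mathcal L(H\mid Z=z),\mathcal L(H\mid Z=z')\big)\,d\lambda(z)\,d\lambda(z')\Big)^{1/2}.
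$$

This is the Wasserstein disparity of [17], divided by $\sqrt2$.

**Problem 1 (Post-processing frontier).**

$$
\ell_{\rm post}(s)=\inf_H\{\|F-H\|^2:\ \Delta(H)\le s\}.
$$

**Problem 2 (Representation frontier with unaltered labels).**

$$
\ell(s)=\inf_{\tilde X}\{\|F-\mathbb E(Y\mid\tilde X)\|^2:\ \Delta(\mathbb E(Y\mid \tilde X))\le s\}.
$$

Let $V^2=\ell_{\rm post}(0)$ be the cost of exact parity. For $d=1$ it is known [3, 17] that

$$
\ell_{\rm post}(s)=(V-s)^2,\qquad 0\le s\le V. \tag{1}
$$

This paper is about Problem 2.

### 1.2 Challenges and Contributions

Earlier work leaves Problem 2 open in three respects.

1. Results on approximate parity [3, 17], including the recent extensions to other distances and to predictors that cannot see $Z$ [6, 15], do not require the prediction to be a conditional expectation.
2. Strack and Yang [13] and He, Sandomirskiy and Tamuz [8] describe optimal signals that are exactly independent of $Z$, which corresponds to $s=0$. Other trade-offs for conditional expectations constrain the predictability of $Z$ [18] or the error rates [12].
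3. Geometric repair [5] can leave $Z$ recoverable, as observed in [7]. Randomizing between full repair and no repair, as in [7], gives only $\ell(s)\le V^2-s^2$, a bound with zero slope at parity.

Our contributions are as follows.

1. **Separation.** In every dimension, $\ell(s)>\ell_{\rm post}(s)$ at all intermediate levels (Theorem 3.1). For scalar labels we give a sharp lower bound on the difference (Theorem 3.2).
2. **The worst-case frontier.** We determine $\sup \ell(bV)/V^2$ over all data distributions, for every $b\in[0,1]$. It is $1-b+O(b^3)$, and an explicit representation achieves it (Theorem 4.1).
3. **Linearity.** If $F$ is a function of $Z$, then $\ell$ is linear on $[0,V]$ exactly when $F$ is infinitely divisible. With two groups, it meets the line joining its endpoints only at $s=0$ and $s=V,V/2,V/3,\dots$ (Theorem 5.1).
4. **The two ends.** For scalar labels, under the absolute continuity assumption of [17], we find the leading behavior of $\ell$ at both ends (Theorems 6.1 and 6.2). We also characterize all scalar data for which the frontiers are tangent at parity. In smooth location models the next term is a Fisher information (Theorem 6.3).

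**Remark 1.2 (Origin of the tools).** Averaging within a crowd is a randomized form of microaggregation [4]. The inequality between power sums in Appendix A, and its proof, go back to Bollobás [1]. Expressing a linear regression property through characteristic functions is classical [9]. The contrast between atoms and densities in Theorem 6.2 parallels the one in low-noise estimation [16]. A second-moment bound similar in spirit to Theorem 3.2, for a different constraint, appears in [18].

### 1.3 Setting and Notation

All state spaces are Polish, and statements about groups hold for $\lambda$-almost every $z$. We write $\mu_z=\mathcal L(F\mid Z=z)$. We assume $V>0$ and, unless stated otherwise, $\mathbb EY=0$.

A predictor $H$ is *calibrated* if $\mathbb E(F\mid H)=H$. Every outcome $\mathbb E(Y\mid\tilde X)=\mathbb E(F\mid\tilde X)$ is calibrated, and a calibrated $H$ is the outcome of $\tilde X=H$. Thus Problem 2 is Problem 1 restricted to calibrated predictors. These satisfy

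$$
\mathbb E\langle F,H\rangle=\|H\|^2,\qquad \|F-H\|^2=\|F\|^2-\|H\|^2. \tag{2}
$$

Only the joint law of $(F,Z,H)$ matters. We may therefore always assume that unused independent randomness is available. If the law of $X$ given $(F,Z)$ is atomless, the seed can be extracted from $X$, and deterministic representations have the same frontier.

### 1.4 Paper Organization

Section 2 collects facts on optimal transport. Section 3 separates the two frontiers, Section 4 determines the worst case, Section 5 treats linearity, and Section 6 treats the two ends. Section 7 states an algorithm. The longer proofs are in the appendices.

## 2 Preliminaries on Optimal Transport

### 2.1 General Dimension

We use three standard facts. The function $\mathcal W_2^2$ is jointly convex under mixtures. Optimal plans can be chosen measurably in their marginals [14, Corollary 5.22]. A random probability measure on $\mathbb R^d$ with integrable second moment has a Wasserstein barycenter [10, Theorem 2].

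Transporting each $\mu_z$ to a barycenter gives a predictor $\bar F\perp Z$ that minimizes $\|F-B\|$ over all $B\perp Z$. Since $\mathbb E(F\mid\bar F)$ is also independent of $Z$, minimality forces it to equal $\bar F$. Hence

$$
F=\bar F+R,\qquad \bar F\perp Z,\qquad \mathbb E(R\mid\bar F)=0,\qquad \|R\|=V. \tag{3}
$$

In particular, $\ell(0)=V^2$. Both frontiers vanish for $s\ge\Delta(F)$.

**Lemma 2.1 (Bounds on the disparity).** *Let $H$ be a predictor.*

1. *Every predictor $B\perp Z$ satisfies $\Delta(H)\le\|H-B\|$.*
2. *Some predictor $B\perp Z$ satisfies $\|H-B\|\le\sqrt2\,\Delta(H)$.*
3. *If $\mathbb EH=0$ and $M=\mathbb E(H\mid Z)$, then $\Delta(H)^2=\|M\|^2+\Delta(H-M)^2$.*

*Proof.* For part 1, let $(H',Z')$ be a conditionally independent copy of $(H,Z)$ given $B$. Then $Z'\perp(H,Z)$ and $Z\perp(H',Z')$. Conditioning on $(Z,Z')$ therefore couples the group laws of $H$, and

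$$
2\Delta(H)^2\le\|H-H'\|^2=2\|H-\mathbb E(H\mid B)\|^2\le2\|H-B\|^2.
$$

For part 2, some group law has mean squared distance at most $2\Delta(H)^2$ from the group laws. Transport all of them to it. Part 3 holds because $\mathcal W_2^2$ is the squared distance between the means plus $\mathcal W_2^2$ of the centered laws. ∎

### 2.2 Scalar Case

Let $d=1$, and let $h_z$ be the quantile function of $\mathcal L(H\mid Z=z)$. The rank $\xi$ of $H$ within its group, with ties broken at random, is uniform on $(0,1)$, is independent of $Z$, and satisfies $H=h_Z(\xi)$. Put

$$
B=\int h_z(\xi)\,d\lambda(z),\qquad S=H-B.
$$

Then $\mathbb E(S\mid\xi)=0$. Since $\mathcal W_2$ is the $L^2$ distance between quantile functions, $\Delta(H)=\|S\|$.

For $H=F$ we denote the quantile functions by $q_z$ and their average by $\bar q$. In this case $(B,S)$ is the decomposition (3), and $\Delta(F)=V$. We speak of a *location model* if $R$ is a function of $Z$.

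## 3 Separation from the Post-processing Frontier

Shrinking a calibrated predictor toward its mean lowers the disparity to first order, but raises the loss only to second order. This prevents it from being Pareto optimal in Problem 1.

**Theorem 3.1 (Strict separation).** *In every dimension, $\ell(s)>\ell_{\rm post}(s)$ for $0<s<\Delta(F)$.*

*Proof.* Put $s_0=\Delta(F)$, and let $H$ be calibrated with $\Delta(H)\le s$. The triangle inequality gives $s_0\le s+\sqrt2\|F-H\|$, so $\ell(s)>0$.

For $0<c\le1$, equation (2) gives $\|F-cH\|^2=\|F-H\|^2+(1-c)^2\|H\|^2$. Use $cH$ with probability

$$
p(c)=\frac{s_0^2-s^2}{s_0^2-c^2s^2},
$$

and use $F$ otherwise. By convexity, the squared disparity is at most $p(c)c^2s^2+(1-p(c))s_0^2=s^2$. Taking the infimum over $H$,

$$
\ell_{\rm post}(s)\le p(c)\big(\ell(s)+(1-c)^2\|F\|^2\big).
$$

At $c=1$ the right side equals $\ell(s)$ and has a positive derivative. Take $c$ slightly below $1$. ∎

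For scalar labels, quantitative bounds come from rearranging $F$ into the order of $H$.

**Lemma 3.1 (Rearrangement inequality).** *Let $d=1$, let $H$ be calibrated, and take $\xi,B,S$ from Section 2.2. Define*

$$
F^*=q_Z(\xi),\qquad \bar F^*=\bar q(\xi),\qquad R^*=F^*-\bar F^*,\qquad A=\bar F^*-B.
$$

*Then $(\bar F^*,R^*)$ has the law of $(\bar F,R)$, and $\|H\|^2\le\mathbb E[\bar F^*B]+\mathbb E[R^*S]$. Moreover, for every $\eta\in C^1(\mathbb R)$ with $|\eta'|\le1$,*

$$
\|F-H\|^2\ge\|A\|^2+\|R^*-S\|^2+\mathbb E[A\,\eta(H)]+\mathbb E[(R^*-S)S\theta], \tag{4}
$$

*where $\theta=\int_0^1\eta'(B+tS)\,dt$.*

*Proof.* The assertion about laws holds because $\xi$ is uniform and independent of $Z$. Let $g$ be nondecreasing and Lipschitz. Given $Z$, the pair $(F^*,g(H))$ is comonotone and has the same marginals as $(F,g(H))$. Thus

$$
\mathbb E[(F^*-H)g(H)]\ge\mathbb E[(F-H)g(H)]=0.
$$

Since $R^*$ and $S$ have mean zero given $\xi$, the choice $g(x)=x$ gives the first inequality. The choice $g(x)=2x-\eta(x)$, together with (2), gives

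$$
\|F-H\|^2=\|F^*-H\|^2+2\mathbb E[(F^*-H)H]\ge\|F^*-H\|^2+\mathbb E[(F^*-H)\eta(H)].
$$

Now substitute $F^*-H=A+(R^*-S)$, and use $\eta(H)=\eta(B)+S\theta$ and $\mathbb E(R^*-S\mid\xi)=0$. ∎

**Theorem 3.2 (Sharp lower bound).** *Let $d=1$ and $\sigma=\|\bar F\|$. For $0\le s\le V$,*

$$
\ell(s)\ge(V-s)^2+\delta(s)^2,\qquad \delta(s)=\sqrt{\sigma^2/4+s(V-s)}-\sigma/2.
$$

*Equality holds for every $s$ in a location model in which $\bar F$ and $R$ are nondegenerate Gaussian variables.*

*Proof.* Let $H$ be calibrated with $t=\|S\|\le s$, and put $m=\|B\|$. Lemma 3.1 gives $m^2+t^2=\|H\|^2\le\sigma m+Vt$. Hence $m\le\sigma+\delta(t)$. Since $\delta(t)^2+\sigma\delta(t)=t(V-t)$, equation (2) yields

$$
\|F-H\|^2\ge V(V-t)-\sigma\delta(t)=(V-t)^2+\delta(t)^2.
$$

This function of $t$ is convex and nonnegative on $[0,V]$, and it vanishes at $V$. It is therefore nonincreasing, which proves the bound.

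In the Gaussian case take $H=(1+\delta(s)/\sigma)\bar F+(s/V)R$. Then

$$
\mathbb E[(F-H)H]=-\delta(s)(\sigma+\delta(s))+s(V-s)=0.
$$

By joint Gaussianity, $H$ is calibrated. It has disparity $s$ and the stated loss. ∎

## 4 Crowd Representations and the Worst-Case Frontier

We now construct a representation that works for every distribution. Start with any representation $\bar X\perp Z$, such as $\bar F$ or the feature barycenter of [17].

**Definition 4.1 (Crowd representation).** Put $(X_1,Z_1)=(X,Z)$. Using fresh randomness, draw $(X_2,Z_2),(X_3,Z_3),\dots$ independently from $\mathcal L((X,Z)\mid\bar X)$. The crowd of size $n$ is

$$
\tilde X_n=\Big(\bar X,\ \frac1n\sum_{i=1}^n\delta_{(X_i,Z_i)}\Big).
$$

The learner sees $n$ matched records without knowing which one is real.

**Lemma 4.1 (Loss and disparity of a crowd).** *Let $Y$ be any label, let $F_i$ be its regression function evaluated at $(X_i,Z_i)$, and put $V_{\bar X}=\|F-\mathbb E(F\mid\bar X)\|$. Then $H_n=\mathbb E(Y\mid\tilde X_n)$ satisfies*

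$$
H_n=\frac1n\sum_{i=1}^nF_i,\qquad \|F-H_n\|^2=\Big(1-\frac1n\Big)V_{\bar X}^2,\qquad \Delta(H_n)\le\|H_n-B_n\|=\frac{V_{\bar X}}n
$$

*for some $B_n\perp Z$.*

*Proof.* Given $\bar X$, the records are independent and identically distributed. Hence the variables $\mathbb E(F_i\mid\tilde X_n)$, $i\le n$, coincide, and averaging them gives the formula for $H_n$. The residuals $R_i=F_i-\mathbb E(F\mid\bar X)$ are orthogonal and have norm $V_{\bar X}$, which gives the loss. Finally, $B_n=H_n-R_1/n$ depends only on $\bar X$ and the fresh randomness, so Lemma 2.1 applies. ∎

**Remark 4.1 (A chain of sigma-algebras).** The same proof applies to $\sigma(\tilde X_n,\tilde X_{n+1},\dots)$. These sigma-algebras decrease, and their outcomes run from $F$ to $\mathbb E(Y\mid\bar X)$. Once $\bar X$ is fixed, the chain does not depend on the task.

To interpolate between crowd sizes, define $\beta(0)=0$ and

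$$
\beta(b)=\frac{1+n(n+1)b^2}{2n+1}\qquad\text{for }\ \frac1{n+1}\le b\le\frac1n .
$$

Then $\beta(1/n)=1/n$, and on this interval

$$
0\le b-\beta(b)=\frac{n(n+1)}{2n+1}\Big(\frac1n-b\Big)\Big(b-\frac1{n+1}\Big)\le\frac1{4n(n+1)(2n+1)}\le b^3. \tag{5}
$$

**Theorem 4.1 (Exact worst-case frontier).** *For every data distribution and every $b\in[0,1]$,*

$$
\ell(bV)\le(1-\beta(b))V^2. \tag{6}
$$

*For each $b$, the supremum of $\ell(bV)/V^2$ over all dimensions and data distributions equals $1-\beta(b)$. For $b\ge1/2$, equality in (6) holds when $Y=Z$ is uniform on $\{-1,1\}$.*

*Proof.* The case $b=0$ follows from (3). Otherwise take $\bar X=\bar F$ and an independent size $K\in\{n,n+1\}$ with $\mathbb EK^{-2}=b^2$. Release $K$ and $\tilde X_K$. By Lemma 4.1, the disparity is at most $bV$ and the loss is $(1-\mathbb EK^{-1})V^2$. Taking expectations in $(K^{-1}-\frac1n)(K^{-1}-\frac1{n+1})=0$ gives $\mathbb EK^{-1}=\beta(b)$. For sharpness, see Appendix A. ∎

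**Corollary 4.1 (Largest gap for scalar labels).** *If $d=1$, then $\ell(s)-\ell_{\rm post}(s)\le\frac4{15}V^2$ for all $s$. The constant is attained.*

*Proof.* By (1) and (6), we must bound $1-\beta(b)-(1-b)^2$. On $[1/2,1]$ its maximum is $4/15$, at $b=3/5$. On $[1/3,1/2]$ its maximum is $14/55$. On $[0,1/3]$ it is at most $b-b^2+b^3\le7/27$, by (5). The two-group example of Theorem 4.1 gives equality at $b=3/5$. ∎

## 5 Characterization of a Linear Frontier

Suppose that $F$ is a function of $Z$, so that all predictable variation lies between the groups. Then $\bar F=0$ and $V=\|F\|=\Delta(F)$. In this case crowds are optimal for every distribution at the levels $V/n$. The line through these points is reached at other levels exactly when a crowd of fractional size exists, in the sense of (7) below.

**Theorem 5.1 (Linearity and infinite divisibility).** *Let $F$ be a function of $Z$ with values in $\mathbb R^d$ and characteristic function $\varphi$. Then*

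$$
V(V-s)\le\ell(s)\le V(V-s)+s^3/V,\qquad 0\le s\le V.
$$

*For $0<s<V$, put $\gamma=V/s-1$. The lower bound is an equality if and only if some square-integrable law has a characteristic function $\psi$ satisfying*

$$
\varphi\,\nabla\psi=\gamma\,\psi\,\nabla\varphi\quad\text{on }\mathbb R^d. \tag{7}
$$

*This always holds at $s=V/n$, $n\ge2$. If $F$ takes exactly two values, it holds at no other $s\in(0,V)$. Furthermore, the following are equivalent:*

1. *$\ell(s)=V(V-s)$ for all $s\in[0,V]$.*
2. *$\ell(s_j)=V(V-s_j)$ for a sequence $s_j<V$ tending to $V$.*
3. *The law of $F$ is infinitely divisible.*

*Proof.* See Appendix B. ∎

**Remark 5.1 (Crowds of real size).** In the infinitely divisible case, extend $F$ to a Lévy process $(\Lambda_t)$ with $\Lambda_1=F$, using fresh increments. The proof shows that $\Lambda_t/t$ is optimal at level $V/t$ for every $t\ge1$. For example, if the group means follow a gamma law, adding gamma noise with the same scale is optimal. With finitely many groups the frontier is never linear, because a bounded infinitely divisible variable is constant.

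## 6 The Two Ends of the Frontier

Throughout this section, $d=1$.

### 6.1 Near Full Accuracy

Post-processing starts by moving $F$ in the direction $-R$. To first order, a calibrated predictor can use only the part of $R$ that cannot be predicted from $F$.

**Theorem 6.1 (Limiting ratio of the frontiers).** *Suppose that the laws $\mu_z$ are absolutely continuous, and put $\tau=\|R-\mathbb E(R\mid F)\|$. Then*

$$
\lim_{s\uparrow V}\frac{\ell(s)}{\ell_{\rm post}(s)}=\frac{V^2}{\tau^2}\in(1,\infty].
$$

*Proof.* See Appendix C.1. ∎

**Remark 6.1 (Two Gaussian groups).** For two equally likely groups with laws $\mathcal N(\pm V,1)$ and densities $p_\pm$,

$$
\frac{\tau^2}{V^2}=\int\frac{2p_+p_-}{p_++p_-}\le\int\sqrt{p_+p_-}=e^{-V^2/2}.
$$

The limiting ratio is thus at least $e^{V^2/2}$.

### 6.2 Near Statistical Parity

At $s=0$, the post-processing frontier has slope $-2V$, while crowds guarantee slope $-V$. The true slope depends on the small-scale structure of the measure

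$$
\omega(E)=\mathbb E\big[R^2\,\mathbf 1_E(\bar F)\big].
$$

It has mass $V^2$ and records where on the barycenter the groups disagree.

**Definition 6.1 (Flat measure).** A finite measure $\omega$ on $\mathbb R$ is *flat* if

$$
\lim_{w\downarrow0}\|\omega*g_w\|_{L^1(\mathbb R)}=0,\qquad g_w(x)=w^{-1}g(x/w),
$$

for every $g\in L^1(\mathbb R)$ with $\int g=0$.

Absolutely continuous measures are flat, by continuity of translation in $L^1$. Point masses are not flat. Neither is the Cantor measure: for nonzero $g$ supported in $(-\frac12,\frac12)$, self-similarity makes the norm a positive constant along $w=3^{-n}$.

**Theorem 6.2 (Slope at parity).** *Let $\omega_a$ be the atomic part of $\omega$, let $\omega_c=\omega-\omega_a$, and denote their masses by $V_a^2$ and $V_c^2$. As $s\downarrow0$:*

1. *$\ell(s)=\ell_{\rm post}(s)+o(s)$ if and only if $\omega$ is flat.*
2. *If $\omega_c$ is flat, in particular if $\omega$ has no singular continuous part, then*

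$$
\ell(s)=V^2-s\sqrt{V_a^2+4V_c^2}+o(s).
$$

*Proof.* See Appendices C.2 and C.3. ∎

Thus a discrete barycenter gives slope exactly $-V$. If the laws $\mu_z$ are absolutely continuous, the slope is $-2V$. Indeed, a law is absolutely continuous exactly when its quantile function has positive derivative almost everywhere, and Fatou's lemma passes this property from the $q_z$ to $\bar q$.

**Remark 6.2 (Geodesic repair can miss the entire slope).** Let $Z=\pm1$ be equally likely, let $\bar F$ be independent and uniform on $[-1,1]$, and put $F=\bar F+Z$. Release the geodesic point $G=\bar F+bZ$, where $b\le1/2$. The learned outcome $H$ equals $G$ when $|G|\le1-b$, and equals $F$ otherwise. Its two group quantile functions differ by more than $1$ on a set of length $2b$. Hence $\Delta(H)^2\ge b/2$, and the loss is

$$
(1-b)^3\ge1-6\Delta(H)^2.
$$

The optimum is $1-2s+o(s)$. Our proof attains it by adding a small amount of smooth noise to $G$.

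For smooth location models no noise is needed, and the difference between the frontiers can be computed.

**Theorem 6.3 (Second-order term).** *Consider a location model with bounded $R$. Suppose that $\bar F$ has a positive $C^2$ density $\rho$ with $(\log\rho)''$ bounded. Let $I=\int(\rho')^2/\rho$ be its Fisher information. Then*

$$
\ell(s)=(V-s)^2+IV^2s^2+o(s^2)\qquad(s\downarrow0).
$$

*Proof.* See Appendix C.4. ∎

## 7 Algorithm Design

For scalar labels, the construction in Theorem 4.1 needs only the group quantile functions. We take $\bar X$ to be the rank of $F$ within its group, and release only the crowd average.

> **Algorithm 1: Crowd representation at disparity at most $bV$**
>
> **Input:** the functions $q_z$, the law $\lambda$, a level $b\in[\frac1{n+1},\frac1n]$, and a record $(F,Z)$.
>
> **Step 1.** Compute the rank $\xi$ of $F$ in group $Z$, breaking ties at random.
>
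> **Step 2.** Draw $K\in\{n,n+1\}$ with $\mathbb EK^{-2}=b^2$.
>
> **Step 3.** Draw $Z_2,\dots,Z_K$ independently from $\lambda$.
>
> **Output:** $H=\frac1K\big(F+\sum_{i=2}^Kq_{Z_i}(\xi)\big)$.

The output is calibrated and has loss $(1-\beta(b))V^2$.

**Remark 7.1 (Scope).** All results concern population distributions and the outcome $\mathbb E(Y\mid\tilde X)$. We do not obtain a closed form for $\ell$ for arbitrary data, or the exact slope at parity when $\omega_c$ is not flat.

## A Appendix: Proof of Results in Section 4

We prove the sharpness assertions of Theorem 4.1. First, every probability vector $p$ and every integer $n\ge1$ satisfy

$$
(2n+1)\sum_ip_i^2\le1+n(n+1)\sum_ip_i^3. \tag{8}
$$

To see this, minimize the right side minus the left side over the simplex, and choose a minimizer of smallest support. If $p_i+p_j$ and the other coordinates are fixed, the objective is affine in $p_ip_j$. If $0<p_i<p_j$, this product is in the interior of its range. The affine function is then constant, and we could set $p_i=0$, a contradiction. So the minimizer is uniform on some $m$ points, where its value is $(m-n)(m-n-1)/m^2\ge0$.

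Let $Z$ be uniform on $\{1,\dots,k\}$, and let $Y=F=e_Z\in\mathbb R^k$. Centering changes neither frontier, so we omit it. Here $V^2=1-1/k$. A calibrated $H$ is a probability vector with $H_i=\mathbb P(Z=i\mid H)$, and its loss is $1-\mathbb E\sum_iH_i^2$.

Put $a_{ij}=\mathbb E(H_i^2\mid Z=j)^{1/2}$. For $i\ne j$, the reverse triangle inequality in coordinates $i$ and $j$ shows that any coupling of groups $i$ and $j$ costs at least $(a_{ii}-a_{ij})^2+(a_{jj}-a_{ji})^2$. Therefore

$$
\Delta(H)\ge\Big(\frac1{k^2}\sum_{i,j}(a_{ii}-a_{ij})^2\Big)^{1/2}\ge\Big(\mathbb E\sum_iH_i^3\Big)^{1/2}-k^{-1/2}.
$$

The second step uses $k^{-1}\sum_ia_{ii}^2=\mathbb E\sum_iH_i^3$ and $k^{-2}\sum_{i,j}a_{ij}^2=k^{-1}\mathbb E\sum_iH_i^2\le k^{-1}$. By (8),

$$
\ell(bV)\ge1-\frac{1+n(n+1)(b+k^{-1/2})^2}{2n+1}.
$$

Letting $k\to\infty$ proves sharpness for every $b>0$.

Finally, let $Y=Z$ be uniform on $\{-1,1\}$, so that $V=1$. A calibrated $H$ lies in $[-1,1]$, and its group laws have densities $1\pm h$ with respect to $\mathcal L(H)$. Let $(H_+,H_-)$ be an optimal coupling of them. Then

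$$
\mathbb EH_\pm=\pm\|H\|^2,\qquad \mathbb EH_+^2+\mathbb EH_-^2=2\|H\|^2.
$$

Since $(1-H_+)(1+H_-)\ge0$, we have $\mathbb E[H_+H_-]\le1-2\|H\|^2$. Thus

$$
4\Delta(H)^2=\mathbb E(H_+-H_-)^2\ge6\|H\|^2-2.
$$

By (2), $\ell(b)\ge1-(1+2b^2)/3$, which equals $1-\beta(b)$ for $b\ge1/2$. ∎

## B Appendix: Proof of Results in Section 5

Write $b=s/V$. The upper bound in Theorem 5.1 follows from (5) and (6). For the lower bound, let $H$ be calibrated with $\Delta(H)\le s$, and put $M=\mathbb E(H\mid Z)$. By (2) and Lemma 2.1,

$$
\|F-H\|^2=V^2-\mathbb E\langle F,M\rangle\ge V^2-V\|M\|\ge V^2-Vs. \tag{9}
$$

**Sufficiency of (7).** Let $C$ be independent of the data, with characteristic function $\psi$. Evaluating (7) at $0$ gives $\mathbb EC=0$. Equation (7) says that

$$
\mathbb E\big[(\gamma F-C)e^{i\langle t,F+C\rangle}\big]=0\qquad\text{for all }t.
$$

By uniqueness of Fourier transforms, $\mathbb E(\gamma F-C\mid F+C)=0$. The predictor $H=b(F+C)$ satisfies $F-H=b(\gamma F-C)$, so it is calibrated. It has disparity $s$ and gives equality in (9). Equation (2) also gives

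$$
\|C\|^2=\gamma V^2. \tag{10}
$$

**Necessity of (7).** Let $H_j$ be feasible with loss tending to $V(V-s)$, and put $M_j=\mathbb E(H_j\mid Z)$. Then $\|M_j\|\le s$ and $\mathbb E\langle F,M_j\rangle\to Vs$, so $M_j\to bF$ in $L^2$. By Lemma 2.1, $\Delta(H_j-M_j)\to0$, and there are $C_j\perp Z$ with

$$
\|H_j-b(F+C_j)\|\to0.
$$

The $C_j$ are bounded in $L^2$. Along a subsequence they converge in law to a square-integrable variable, and their characteristic functions $\psi_j$ converge pointwise together with their gradients. Calibration gives $\mathbb E[(F-H_j)e^{i\langle t,H_j\rangle/b}]=0$. Replacing $H_j$ by $b(F+C_j)$ changes this expectation by $o(1)$. Since $C_j\perp F$, we obtain $\gamma\psi_j\nabla\varphi-\varphi\nabla\psi_j\to0$, which proves (7).

**Integer levels.** For $s=V/n$, take $\psi=\varphi^{n-1}$. Conversely, suppose that $F$ takes two values $x_0,x_1$ and that (7) holds. The calibrated predictor $b(F+C)$ is bounded, so $C$ is bounded. The restrictions of $\varphi$ and $\psi$ to the line spanned by $x_1-x_0$ therefore extend to entire functions, and $\psi'/\psi=\gamma\varphi'/\varphi$. The restriction of $\varphi$ is a sum of two exponentials and has a simple complex zero. Taking residues there shows that $\gamma$ is an integer.

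**The equivalence.** If $F$ is infinitely divisible, then $\psi=\varphi^\gamma$ is the characteristic function of a square-integrable law and satisfies (7). So statement 3 implies statement 1, which implies statement 2.

Assume statement 2. Then (7) has solutions $\psi_j$ with $\gamma_j\to0$. On any open ball centered at $0$ where $\varphi$ does not vanish, (7) gives $\psi_j=\exp(\gamma_j\log\varphi)$, with the continuous logarithm normalized at $0$.

If $\varphi$ had a zero $t_0$ of smallest norm, continuity would give $\psi_j(t_0)=0$. But (10) implies

$$
\operatorname{Re}\psi_j(t_0)\ge1-\gamma_jV^2|t_0|^2/2\to1.
$$

Thus $\varphi$ has no zeros, and $\psi_j=\varphi^{\gamma_j}$ everywhere. For each $a>0$, the characteristic functions $\psi_j^{\lfloor a/\gamma_j\rfloor}$ converge to $\varphi^a$. By Lévy's continuity theorem, $\varphi^a$ is a characteristic function. Hence $F$ is infinitely divisible. ∎

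## C Appendix: Proof of Results in Section 6

### C.1 Proof of Theorem 6.1

Put $\zeta_0=R-\mathbb E(R\mid F)$. Since $\mathbb E[RF]=V^2>0$, we have $\tau<V$.

**Upper bound.** We may assume $\tau>0$. Fix $\alpha>0$, and choose a predictor $\zeta$ with finitely many values and $\|\zeta-\zeta_0\|\le\alpha$. Release $G=F-\varepsilon\zeta$.

Each measure $\mathbb P(F\in\cdot\,,\zeta=c)$ has a density. By continuity of translation, $\mathcal L(\zeta,G)\to\mathcal L(\zeta,F)$ in total variation as $\varepsilon\to0$. The formula

$$
\|\mathbb E(\zeta\mid G)\|^2=\sup_{|g|\le\|\zeta\|_\infty}\mathbb E[2\zeta g(G)-g(G)^2]
$$

then shows that $\|\mathbb E(\zeta\mid G)\|\to\|\mathbb E(\zeta\mid F)\|\le\alpha$. The outcome is $H=G+\varepsilon\mathbb E(\zeta\mid G)$, so $\|F-H-\varepsilon\zeta_0\|\le3\alpha\varepsilon$ for small $\varepsilon$.

Letting $\alpha\to0$ sufficiently slowly gives calibrated predictors $H_\varepsilon=F-\varepsilon\zeta_0+o(\varepsilon)$ in $L^2$. Their loss is $\varepsilon^2\tau^2+o(\varepsilon^2)$, and

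$$
\Delta(H_\varepsilon)\le\|H_\varepsilon-\bar F\|=V-\varepsilon\tau^2/V+o(\varepsilon).
$$

For any $c>1$, the choice $\varepsilon=cV(V-s)/\tau^2$ is feasible when $s$ is close to $V$. Hence $\limsup\ell(s)/(V-s)^2\le V^2/\tau^2$.

**Lower bound.** By (6), $\ell(s)\to0$ as $s\uparrow V$. It therefore suffices to consider calibrated $H_j$ with $\Delta(H_j)\le s_j\uparrow V$ and $\varepsilon_j=\|F-H_j\|\to0$. Take $\xi_j,B_j,S_j$ from Section 2.2, and let $\xi$ be the rank of $F$. Optimality of the quantile coupling gives

$$
\|\bar q(\xi_j)-B_j\|\le\|q_Z(\xi_j)-H_j\|\le\varepsilon_j.
$$

In particular, $q_Z(\xi_j)\to q_Z(\xi)$ in probability. Each $q_z$ is strictly increasing, so $\xi_j\to\xi$ in probability. Since $\bar q$ is continuous almost everywhere and the variables $\bar q(\xi_j)$ have a common law, they converge to $\bar F$ in $L^2$. Therefore $S_j\to R$ in $L^2$. As $B_j\perp Z$,

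$$
V^2\le\|F-B_j\|^2=\|S_j+(F-H_j)\|^2\le s_j^2+2\mathbb E[R(F-H_j)]+o(\varepsilon_j).
$$

For Lipschitz $g$, calibration gives

$$
\mathbb E[g(F)(F-H_j)]=\mathbb E[(g(F)-g(H_j))(F-H_j)]=O(\varepsilon_j^2).
$$

Such variables $g(F)$ approximate $\mathbb E(R\mid F)$ in $L^2$. We may thus replace $R$ by $\zeta_0$ above, with an error $o(\varepsilon_j)$. This gives $V^2-s_j^2\le(2\tau+o(1))\varepsilon_j$, and hence $\liminf\varepsilon_j^2/(V-s_j)^2\ge V^2/\tau^2$. ∎

### C.2 Upper Bounds in Theorem 6.2

Flatness is preserved under integrable weights. Precisely, if $\omega$ is flat, $q\in L^1(\omega)$, and $g$ is as in Definition 6.1, then

$$
\|(q\omega)*g_w\|_{L^1}\to0. \tag{11}
$$

For bounded continuous $q$, the $L^1$ distance from $(q\omega)*g_w$ to $q\cdot(\omega*g_w)$ is at most $\iint|q(y)-q(y+wt)|\,|g(t)|\,dt\,d\omega(y)$, which tends to $0$. The general case follows by density. In particular, flat measures have no atoms. The sufficiency in part 1 is therefore a case of part 2.

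**Lemma C.1 (Geodesic repair with noise).** *Suppose that $F=\bar F+R$ satisfies (3) and that $\mathcal L(\bar F)$ is flat. As $b\downarrow0$, there are calibrated predictors $H_b$ and predictors $B_b\perp Z$ such that*

$$
\|H_b-B_b\|\le bV+o(b),\qquad \|F-H_b\|^2\le V^2-2bV^2+o(b).
$$

*Proof.* Fix $M,\varepsilon>0$, and put $\tilde R=R\mathbf 1_{\{|R|\le M\}}$ and $w=\varepsilon\sqrt b$. Let $N$ be an independent standard logistic variable, with density $\kappa$. Its score $u=-\kappa'/\kappa=\tanh(\cdot/2)$ is bounded by $1$ and has bounded derivatives. Also $\mathbb Eu(N)=0$ and $\mathbb E[Nu(N)]=1$. Define

$$
G_t=\bar F+t\tilde R+wN\quad(0\le t\le b),\qquad G=G_b,\qquad \Gamma(x)=\mathbb E(F\mid G=x).
$$

We will show that $\Gamma'(G)\to1$ in $L^2$.

Put $n_x=(x-\bar F-b\tilde R)/w$. The density of $G$ is $w^{-1}\mathbb E\kappa(n_x)$. For square-integrable variables $Q=Q(\bar F,R)$ and $\chi(N)$,

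$$
\mathbb E(Q\chi(N)\mid G=x)=\frac{\mathbb E[Q\,(\chi\kappa)(n_x)]}{\mathbb E\kappa(n_x)}. \tag{12}
$$

*Step 1: if $\mathbb E\chi(N)=0$, then $\mathbb E(Q\chi(N)\mid G)\to0$ in $L^2$.* Put $g=\chi\kappa$ and $q(y)=\mathbb E(Q\mid\bar F=y)$. By (12), the $L^1$ norm of this conditional expectation is at most

$$
\|(q\,\mathcal L(\bar F))*g_w\|_{L^1}+\mathbb E|Q|\sup_{|h|\le bM/w}\|g(\cdot-h)-g\|_{L^1}.
$$

Both terms tend to $0$, by (11) and because $b/w\to0$. Conditional expectations of a fixed $L^2$ variable have uniformly integrable squares, so the convergence also holds in $L^2$.

*Step 2: for $\chi\in\{1,u\}$, we have $\|\mathbb E(R\chi(N)\mid G)\|=o(w)$.* The variable $n_x+b\tilde R/w$ is a function of $\bar F$. Hence (3) gives

$$
\mathbb E[R\,(\chi\kappa)(n_x+b\tilde R/w)]=0.
$$

Expand around $n_x$, using $|(\chi\kappa)''|\le C\kappa$ and $\kappa(y+h)\le e^{|h|}\kappa(y)$. With $\chi_1=(\chi\kappa)'/\kappa$, formula (12) yields

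$$
\mathbb E(R\chi(N)\mid G)=-\frac bw\,\mathbb E(R\tilde R\chi_1(N)\mid G)+O\Big(\frac{b^2}{w^2}\Big)\mathbb E(|R|\mid G).
$$

The function $\chi_1$ is bounded and $\mathbb E\chi_1(N)=0$, so Step 1 applies. The claim follows because $b/w=w/\varepsilon^2$.

*Step 3: the derivative.* Differentiate (12) with $Q=F$ and $\chi=1$, and substitute $F=G-wN+R-b\tilde R$. This gives

$$
\begin{aligned}
\Gamma'(G)&=-\frac1w\operatorname{Cov}(F,u(N)\mid G)\\
&=\operatorname{Cov}(N,u(N)\mid G)-\frac1w\operatorname{Cov}(R,u(N)\mid G)+O(b/w).
\end{aligned}
$$

In $L^2$, the first term tends to $1$ by Step 1, and the second tends to $0$ by Step 2.

*Step 4: loss and disparity.* Set $H_b=\Gamma(G)$ and $B_b=\Gamma(G_0)$. Then $H_b$ is calibrated and $B_b\perp Z$. The density of each $G_t$ is at most $e^{bM/w}$ times that of $G$. Thus $\Gamma'(G_t)\to1$ in $L^2$ uniformly in $t$, and

$$
\|H_b-B_b\|\le\int_0^b\|\tilde R\,\Gamma'(G_t)\|\,dt\le bV+o(b).
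$$

Moreover,

$$
\|F-H_b\|^2\le\|F-G\|^2=V^2-(2b-b^2)\|\tilde R\|^2+\varepsilon^2b\,\mathbb EN^2.
$$

Finally, let $M\to\infty$ and $\varepsilon\to0$ sufficiently slowly as $b\to0$. ∎

Now suppose that $\omega_c$ is flat, and put $v(y)=\mathbb E(R^2\mid\bar F=y)$. Split the population into three parts according to $\bar F$, omit any part of probability zero, and reveal the part. Each part is independent of $Z$. Conditioning on it preserves $\bar F\perp Z$ and $\mathbb E(R\mid\bar F)=0$.

- Where $\bar F$ is an atom of $\omega$, use a crowd of size $n$ with $\bar X=\bar F$.
- On the rest of $\{v(\bar F)>0\}$, the conditional law of $\bar F$ is proportional to $v^{-1}\omega_c$ and is flat by (11). Use Lemma C.1 with $b=2/n$.
- On the remaining part, $F=\bar F$. Release it.

The outcome $H$ is calibrated, and the comparison variables combine to a predictor $B\perp Z$. With $c^2=V_a^2+4V_c^2$, adding the contributions gives

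$$
\Delta(H)\le\|H-B\|\le\frac{c+o(1)}n,\qquad \|F-H\|^2\le V^2-\frac{c^2+o(1)}n .
$$

For small $s$ we can choose a feasible $n\sim c/s$. Hence $\ell(s)\le V^2-cs+o(s)$. ∎

### C.3 Lower Bounds in Theorem 6.2

We apply Lemma 3.1 and drop the stars from $\bar F^*,R^*$. These variables depend on $H$, but their joint law does not. In particular, $\mathbb E[R^2\epsilon_s]\to0$ whenever the variables $\epsilon_s$ are uniformly bounded and tend to $0$ in probability.

Put $b=s/V\le1$. If $\|S\|\le s$, expanding the squares gives

$$
\|R-S\|^2\ge(V-s)^2+b^{-1}\|S-bR\|^2, \tag{13}
$$

with equality when $\|S\|=s$.

**Necessity in part 1.** Suppose that there are feasible $H=H_s$ with loss $(V-s)^2+o(s)$. Equations (4) and (13), with $\eta=0$, give

$$
\|A\|=o(\sqrt s),\qquad \|S-bR\|=o(s).
$$

Let $w=\sqrt s$, and consider all smooth $\eta$ with $|\eta|\le w$, $|\eta'|\le1$ and $|\eta''|\le1/w$. Uniformly over this class, $\mathbb E[A\eta(H)]=o(s)$. Also,

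$$
|\theta-\eta'(\bar F)|\le\min\{2,(|A|+|S|)/w\},
$$

and the right side tends to $0$ in probability. Therefore $\mathbb E[(R-S)S\theta]=b\int\eta'\,d\omega+o(s)$ uniformly. Equations (4) and (13) now imply $\sup_\eta\int\eta'\,d\omega\to0$.

Take $f\in C_c^\infty(\mathbb R)$ such that $f,f',f''$ have $L^1$ norms at most $1$, and put $g=f'$. The function

$$
\eta(y)=-\int\operatorname{sign}\big((\omega*g_w)(x)\big)\,f\Big(\frac{x-y}w\Big)\,dx
$$

belongs to the class, and $\int\eta'\,d\omega=\|\omega*g_w\|_{L^1}$. So this norm tends to $0$. Scalar multiples of such $g$ are dense among $L^1$ functions with integral zero, and $\|\omega*g_w\|_{L^1}\le V^2\|g\|_{L^1}$. Hence $\omega$ is flat.

**The lower bound in part 2.** Since $\bar F$ is feasible, we need only consider feasible $H=H_s$ with loss at most $V^2$. Equation (4), with $\eta=0$, then gives $\|A\|^2\le2Vs$.

Fix a finite set $\mathcal A$ of atoms of $\omega$. Choose $w=w(s)\to0$, with $w/\sqrt s\to\infty$ so slowly that

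$$
\frac{w^2}s\,\mathbb P\big(0<\operatorname{dist}(\bar F,\mathcal A)\le3w\big)\to0.
$$

This is possible by a diagonal argument, since the limit holds whenever $w/\sqrt s$ is constant.

Choose $\chi\in C^1$, supported in $[-2,2]$, with $|\chi'|\le1$ and $\chi(x)=x$ on $[-\frac12,\frac12]$. Put

$$
\eta(x)=w\sum_{y\in\mathcal A}\chi\Big(\frac{x-y}w\Big).
$$

For small $s$ the supports are disjoint. Then $|\eta'|\le1$, the function $\eta$ vanishes on $\mathcal A$, and $\|\eta(\bar F)\|=o(\sqrt s)$. Since $|\eta(H)|\le|\eta(\bar F)|+|A|+|S|$,

$$
\|A\|^2+\mathbb E[A\eta(H)]\ge-\|A\|\big(\|\eta(\bar F)\|+s\big)=-o(s).
$$

The other two terms in (4) sum to

$$
V^2-\mathbb E[RS(2-\theta)]+\mathbb E[S^2(1-\theta)]\ge V^2-s\|R(2-\theta)\|.
$$

With probability tending to $1$, we have $|A|+|S|\le w/2$, and $\bar F$ either belongs to $\mathcal A$ or is more than $3w$ away from it. On this event $\theta=\mathbf 1_{\mathcal A}(\bar F)$. Consequently,

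$$
\ell(s)\ge V^2-s\sqrt{\omega(\mathcal A)+4\omega(\mathbb R\setminus\mathcal A)}-o(s).
$$

Letting $\mathcal A$ increase to the set of all atoms completes the proof. ∎

### C.4 Proof of Theorem 6.3

Let $u=-\rho'/\rho$. This function is Lipschitz, so $I=\mathbb Eu(\bar F)^2<\infty$. Integration by parts gives $I=\mathbb Eu'(\bar F)$. Recall that $R$ is bounded, centered and independent of $\bar F$.

**Upper bound.** Release $G=\bar F+bR$. The outcome is $H=G+(1-b)r(G)$, where

$$
r(x)=\frac{\mathbb E[R\rho(x-bR)]}{\mathbb E\rho(x-bR)}.
$$

Thus $r(x)$ is the mean of $R$ under an exponential tilt with exponent

$$
\log\rho(x-bR)-\log\rho(x)=bRu(x)+O(b^2),
$$

where the error is uniform in $x$. A bounded tilt changes this mean by at most $\|R\|_\infty$ times the oscillation of the exponent. Hence $|r(x)|\le Cb(1+|u(x)|)$. Also $r(x)/b\to V^2u(x)$ for each $x$, and uniformly in $x$,

$$
r'(x)=-\operatorname{Cov}(R,u(x-bR)\mid G=x)=O(b).
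$$

Put $B=\mathbb E(H\mid\bar F)$ and $S=H-B$. These estimates give

$$
B=\bar F+(1-b)r(\bar F)+O(b^2),\qquad S=bR+O(b^2).
$$

By dominated convergence, $\|\bar F-B\|^2=b^2V^4I+o(b^2)$.

The norm $\|S\|=bV+O(b^2)$ is continuous in $b$, so for every small $s$ we can choose $b$ with $\|S\|=s$. Then $\Delta(H)\le s$. The equality case of (13) gives $\|R-S\|^2=(V-s)^2+O(s^3)$. Therefore

$$
\|F-H\|^2=\|\bar F-B\|^2+\|R-S\|^2=(V-s)^2+IV^2s^2+o(s^2).
$$

**Lower bound.** Put $b=s/V$, and return to the notation of Appendix C.3. By the upper bound, we may restrict to feasible $H$ with loss $(V-s)^2+O(s^2)$. Equations (4) and (13), with $\eta=0$, give $\|A\|=O(b)$ and $\|S-bR\|=o(b)$.

For small $b$, apply (4) with $\eta=2bV^2u$. Since $u$ is Lipschitz,

$$
\begin{aligned}
\|A\|^2+\mathbb E[A\eta(H)]&=\|A\|^2+2bV^2\mathbb E[Au(\bar F)]+O(b^3)\\
&\ge-b^2V^4I-O(b^3).
\end{aligned}
$$

Since $u'$ is bounded and continuous,

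$$
\mathbb E[(R-S)S\theta]=2b^2V^2\,\mathbb E[R^2u'(\bar F)]+o(b^2)=2b^2V^4I+o(b^2).
$$

Adding these two estimates and using (13) gives $\ell(s)\ge(V-s)^2+IV^2s^2-o(s^2)$. ∎
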